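# The Observational Partial Order of Causal Structures with Arbitrarily Many Visible Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal structures with latent variables are ordered by inclusion of the sets of distributions that they can realize. Ansanelli, Wolfe and Spekkens determined this order for three visible variables and partially for four. We extend their solution to any number $n$ of visible variables in two ways. First, we give a necessary and sufficient criterion, checkable in polynomial time, for a structure to dominate an arbitrary other structure, provided that none of its arrows lies in a triangle. The case $n=3$ is the entire three-variable order. Second, we determine the order on almost all structures with a fixed nodal ordering whose confounders each affect at most $k$ variables, for $2\le k\le\frac1{10}\log_2 n$. Each of these structures is alone in its equivalence class, and observational dominance among them is structural dominance. The number of classes is therefore $(1+o(1))2^{\binom n2+\binom nk}$. Without a bound on the confounders, we show that almost every structure instead realizes all distributions.

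## 1 Introduction

When experiments are unavailable, a causal hypothesis can only be tested against the joint distribution of the visible variables. What matters about the hypothesis is then the set of distributions that it can realize. One causal structure *observationally dominates* another if its set contains that of the other. The resulting *observational partial order* describes how far passive observation can go in separating causal hypotheses.

Evans [2] reduced the study of this order to finite objects called mDAGs. Ansanelli, Wolfe and Spekkens [1] then solved the case of three visible variables: the 72 mDAGs consistent with a fixed nodal ordering form 15 classes, and all dominance relations between them are known. For four variables, their computations place the number of classes between 1253 and 1444. For an arbitrary number of variables, they describe two solved cases: structures without confounders (see also [3, 4]), and structures without arrows between visible variables (see also [2]). They also give evidence, from $n\le4$, that equality constraints identify fewer and fewer of the classes as $n$ grows.

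Here we treat any number of variables, with arrows and confounders present together. Theorem 1 is an exact criterion that contains both the three-variable solution and the arrow-free case. Theorem 2 determines the classes and their order for almost all structures with confounders of limited size. Theorem 3 shows that some such limit is necessary. We do not close the numerical gap at four variables.

Theorem 2 should be compared with results on the coarser relation of Markov equivalence. Schmid and Sly [5] showed that the Markov class of a uniformly random DAG has bounded expected size. Jahn, Eberhardt and Schulman [6] showed that this size becomes $2^{\Omega(n^2)}$ once pairwise confounders are allowed. With interventions, on the other hand, every mDAG can be identified [7]. We find that the observational model alone typically fixes every arrow, its direction, and every confounder.

Our test distributions use three earlier ideas. Perfect correlation requires a common ancestor [8], also inside induced subgraphs [9]. Perfect correlation can force a variable to behave like a freely chosen setting [10]. A confounded arrow can carry a one-time pad [11].

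Section 2 gives the definitions and Section 3 states the results. Sections 4 and 5 collect rules for dominance and nondominance. Sections 6 and 7 derive the results from these rules, with two probabilistic estimates left to the appendices.

## 2 Preliminaries

An *mDAG* $\mathfrak G$ on a finite node set $V$ consists of a DAG on $V$, whose edges we call *arrows*, and a family of nonempty subsets of $V$, called *faces*. Singletons are faces, and so are nonempty subsets of faces. Maximal faces are *facets*. We write $\mathfrak G_W$ for the mDAG induced on $W\subseteq V$.

Two nodes are *adjacent* if they are joined by an arrow or form a face. This defines the *skeleton*. A node $u\ne v$ is an *input* of $v$ if $u\to v$ is an arrow or $\{u,v\}$ is a face. We write $\mathrm{pa}(v)$, $\mathrm{ch}(v)$ and $\mathrm{in}(v)$ for the parents, children and inputs of $v$. For $S\subseteq V$, the set $\mathrm{src}(S)$ consists of the nodes of $S$ with no parent in $S$. A set is *arrow-free* if no arrow joins two of its nodes.

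**Definition 1 (Realizability and dominance).** A distribution of finite-valued variables $(X_v)_{v\in V}$ is *realizable* by $\mathfrak G$ if it arises from equations
$$X_v=f_v\big(X_{\mathrm{pa}(v)},(\lambda_F)_{F\ni v}\big),$$
with one independent latent variable $\lambda_F$ for each face $F$. We write $\mathfrak G\succeq\mathfrak H$ if $\mathfrak G$ realizes every distribution that $\mathfrak H$ realizes, for all cardinalities of the visible variables. We write $\mathfrak G\cong\mathfrak H$ if each dominates the other. An mDAG is *saturated* if it realizes every distribution.

This agrees with [1], since the latent variable of a face can be absorbed into that of a facet containing it. The latent variables may be taken finite-valued [12]. After discarding values of probability zero, every joint assignment of them has positive probability, so almost sure identities hold for every assignment.

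Two elementary facts will be used repeatedly.

* **(F1)** A distribution that is constant outside $W$ is realizable by $\mathfrak G$ exactly when its marginal on $W$ is realizable by $\mathfrak G_W$. Hence $\mathfrak G\succeq\mathfrak H$ implies $\mathfrak G_W\succeq\mathfrak H_W$.
* **(F2)** If a function on a product set depends only on the coordinates in $J$, and also only on those in $J'$, then it depends only on those in $J\cap J'$.

Finally, $\mathfrak G$ *structurally dominates* $\mathfrak H$ if it has every arrow and every face of $\mathfrak H$.

## 3 Objectives and Results

### 3.1 Full solution below unshielded mDAGs

Call $\mathfrak G$ *unshielded* if none of its arrows lies in a triangle of its skeleton. Its facets may have any size, and its arrows may be confounded.

Let $\mathfrak H$ be any mDAG on the same nodes. Call a pair of nodes *thin* if it carries an arrow of $\mathfrak G$, and *thick* otherwise. Arrows, two-element faces and inputs in $\mathfrak H$ inherit these names from their pair of nodes. A *junction* is a node with at least two inputs in $\mathfrak H$, of which at least one is thin. For $F\subseteq V$, let $F^*$ consist of $F$ and all nodes reachable from $F$ along thick arrows of $\mathfrak H$.

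**Theorem 1 (Dominance by an unshielded mDAG).** Let $\mathfrak G$ be unshielded and $\mathfrak H$ arbitrary. Then $\mathfrak G\succeq\mathfrak H$ if and only if the following hold.

* **(A)** If $|S|\le3$ and $\mathrm{src}_{\mathfrak H}(S)$ is a face of $\mathfrak H$, then $\mathrm{src}_{\mathfrak G}(S)$ is a face of $\mathfrak G$.
* **(B)** Every junction $b$ satisfies $\mathrm{in}_{\mathfrak H}(b)\subseteq\mathrm{in}_{\mathfrak G}(b)$ and $\mathrm{ch}_{\mathfrak H}(b)\subseteq\mathrm{ch}_{\mathfrak G}(b)$.
* **(C)** If a face $F$ of $\mathfrak H$ contains no thin pair, then $F^*$ is a face of $\mathfrak G$.

These conditions can be checked in time polynomial in the numbers of nodes and facets. When they hold, a sequence of equivalences and structural dominances leads from $\mathfrak G$ to $\mathfrak H$.

No common nodal ordering is assumed. The last assertion proves Conjecture 2 of [1] whenever the dominating mDAG is unshielded. Section 6.3 shows that the theorem decides every comparison between three-node mDAGs.

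### 3.2 Solution for almost all mDAGs

Let $\mathsf M(n,k)$ be the set of mDAGs on $\{1,\dots,n\}$ whose arrows $i\to j$ all have $i<j$ and whose faces have at most $k$ nodes. Let $N(n,k)$ be the number of equivalence classes that meet $\mathsf M(n,k)$. The case $k=2$ gives the usual causal diagrams with pairwise confounders. The case $k=n$ is the family enumerated in [1].

The *$k$-generic* mDAGs are defined by explicit counting conditions in Section 7.1.

**Theorem 2 (The order on generic mDAGs).** Let $n$ be sufficiently large and $2\le k\le\frac1{10}\log_2n$. All but a fraction $e^{-n^{1/4}}$ of $\mathsf M(n,k)$ is $k$-generic. Moreover:

1. A $k$-generic mDAG is equivalent to no other mDAG, whatever the nodal ordering and facet sizes of the latter.
2. For $k$-generic $\mathfrak G$ and $\mathfrak H$, we have $\mathfrak G\succeq\mathfrak H$ if and only if $\mathfrak G$ structurally dominates $\mathfrak H$.
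3. $N(n,k)=\big(1+O(e^{-n^{1/4}})\big)\,2^{\binom n2+\binom nk}$.

For unrestricted confounders, the equivalence class of a typical mDAG is very different.

**Theorem 3 (Almost all mDAGs are saturated).** The fraction of saturated mDAGs in $\mathsf M(n,n)$ tends to $1$ as $n\to\infty$.

By comparison, this fraction is below $30\%$ at $n=4$ [1].

### 3.3 Significance for causal discovery

A class is *algebraic* if it has no nontrivial inequality constraints. Say that it is *singled out by equality constraints* in $\mathsf M(n,k)$ if no mDAG of $\mathsf M(n,k)$ outside the class has the same nested Markov model as one inside it.

**Corollary 1.** For any $k=k(n)\ge2$, the fraction of the $N(n,k)$ classes that are algebraic is at most $(1+o(1))(3/4)^{\binom n2}$. The same bound holds for the classes singled out by equality constraints, or by conditional independence alone.

*Proof.* The d-separation relations of an mDAG are determined by its maximal ancestral graph [13]. Its nested Markov model is determined by its maximal arid projection [14]; see [11, Section 4]. Both graphs have at most one edge on each pair of nodes, and their arrows run from ancestors to descendants. Each therefore takes at most $3^{\binom n2}$ values on $\mathsf M(n,k)$.

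An algebraic mDAG is equivalent to a DAG without confounders [15], so its class is determined by its d-separation relations. Thus each of the three kinds of class has at most $3^{\binom n2}$ instances. Theorem 2 gives $N(n,k)\ge N(n,2)=(1+o(1))4^{\binom n2}$. ∎

This proves the two trends observed in [1]. For $k\ge3$ they also follow by counting the arrow-free mDAGs, which are pairwise inequivalent [2]. That count is too small when $k=2$.

## 4 Rules that Prove Dominance

The first three rules are known [2, 16]. They are Lemma 3, the HLP Edge-Adding Rule and a special case of Weak Facet-Adding in [1].

**Structural dominance.** Structural dominance implies observational dominance.

**Edge-adding.** Suppose that $\mathrm{pa}(x)\subseteq\mathrm{pa}(y)$ and that every facet containing $x$ contains $y$. Then adding $x\to y$ gives an equivalent mDAG.

**Facet-adding.** Suppose that $x$ has no inputs and that $x\to y$. Then adding the face $\{x,y\}$ gives an equivalent mDAG.

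The last two rules combine as follows. Suppose that $x$ is adjacent to $y$, has no parents, and has $\mathrm{in}(x)\subseteq\{y\}$. Then the link between them can be changed among "$x\to y$ only", "the face $\{x,y\}$ only" and "both" without leaving the equivalence class. We call this a *move at $x$*.

The next rule is an iterated form of edge-adding.

**Proposition 1 (Elimination).** Suppose that the nodes can be listed as $v_1,\dots,v_n$ so that every set
$$F_i=\{v_i\}\cup\{v_j: j>i,\ v_j\notin\mathrm{ch}(v_i)\}$$
is a face. Then the mDAG is saturated.

*Proof.* Any distribution can be written as $X_{v_i}=g_i(X_{v_1},\dots,X_{v_{i-1}},U_i)$ with independent $U_i$. Give $U_i$ to the face $F_i$. The node $v_j$ obtains $X_{v_1},\dots,X_{v_j}$ in turn. It reads $X_{v_i}$ if $v_i$ is its parent, and otherwise computes it from $U_i$ and the earlier values. The intended values solve these structural equations, and the solution is unique by acyclicity. ∎

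## 5 Rules that Prove Nondominance

### 5.1 Sources

This rule is the common-ancestor argument of [8, 9].

**Proposition 2 (Source rule).** The distribution in which all nodes of a nonempty set $S$ equal one fair bit, and all other nodes are constant, is realizable if and only if $\mathrm{src}(S)$ is a face.

*Proof.* If $\mathrm{src}(S)$ is a face, give it the bit and let each other node of $S$ copy a parent in $S$. Conversely, restrict to $S$ by (F1). For each $v\in\mathrm{src}(S)$, the bit depends only on the latent variables of faces containing $v$. It is not constant, so by (F2) some face contains $\mathrm{src}(S)$. ∎

For $|S|=2$, this says that a dominating mDAG has all the adjacencies of the dominated one.

### 5.2 Junctions

**Proposition 3 (Junction rule).** Let $\mathfrak G\succeq\mathfrak H$. Let $p$ and $c$ be distinct inputs of $b$ in $\mathfrak H$ that are not adjacent in $\mathfrak G$.

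1. The node $p$ is an input of $b$ in $\mathfrak G$.
2. Let $d\neq p$ be a child of $b$ in $\mathfrak H$, where $d=c$ is allowed. Suppose that, in $\mathfrak G$, the nodes $d$ and $p$ are not adjacent and no arrow joins $c$ and $d$. Then $b\to d$ is an arrow of $\mathfrak G$.

*Proof.* With independent fair bits $\alpha$ and $\gamma$, the mDAG $\mathfrak H$ realizes
$$X_p=\alpha,\qquad X_c=\gamma,\qquad X_b=\alpha\oplus\gamma .$$
Here $X_p$ and $X_c$ are dependent given $X_b$. Suppose that part 1 fails. Then in $\mathfrak G_{\{p,b,c\}}$ the node $p$ has no children, shares no latent variable, and has no parent except possibly $b$. This forces $X_p$ and $X_c$ to be independent given $X_b$, a contradiction.

For part 2, let $d$ also output $X_b$. If $d=c$, this means $X_c=(\gamma,X_b)$, which is realizable because $\{b,c\}$ is then a face of $\mathfrak H$. Suppose that $b\to d$ is absent from $\mathfrak G$, and take a realization in $\mathfrak G_{\{p,b,c,d\}}$.

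The node $d$ has no parents there, so $X_b$ is a function of the latent variables of $d$. The only possible parent of $c$ is $b$. Hence $(X_b,X_c)$ is a function of the latent variables of $c$ and $d$. None of these reaches $p$, whose only possible parent is $b$. Again $X_p$ and $X_c$ are independent given $X_b$, a contradiction. ∎

### 5.3 Frames

If a typical mDAG has faces of size three or more, all its pairs of nodes are adjacent, and Proposition 3 does not apply. We instead use sets of nodes that jointly act as instruments.

**Definition 2 (Frame).** Let $|F|\ge2$. A *frame for $F$ in $\mathfrak G$* consists of a possibly empty set $R$, called the *hub*, and a node $r_u$ for each $u\in F$. All these nodes are distinct and lie outside $F$. With $W=F\cup R\cup\{r_u:u\in F\}$, we require:

* (a) every arrow of $\mathfrak G_W$ has both ends in $F$;
* (b) for $u\in F$ and $w\in W\setminus(R\cup\{r_u,u\})$, the set $R\cup\{r_u,w\}$ is not a face of $\mathfrak G$.

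The frame is *active* in an mDAG if every set $R\cup\{r_u,u\}$ is a face of that mDAG.

**Proposition 4 (Frame rule).** Let $\mathfrak G\succeq\mathfrak H$, and suppose that some frame for $F$ in $\mathfrak G$ is active in $\mathfrak H$.

1. Every arrow of $\mathfrak H$ inside $F$ is an arrow of $\mathfrak G$.
2. If $F$ is a face of $\mathfrak H$, then it is a face of $\mathfrak G$.

*Proof.* Let $u\to v$ be an arrow of $\mathfrak H$ inside $F$, and put $S=R\cup\{r_u,u,v\}$. Then $\mathrm{src}_{\mathfrak H}(S)\subseteq R\cup\{r_u,u\}$ is a face of $\mathfrak H$, so $\mathrm{src}_{\mathfrak G}(S)$ is a face of $\mathfrak G$. It contains $R\cup\{r_u\}$ by (a), and so it omits $v$ by (b). The only possible parent of $v$ in $S$ is $u$. This proves part 1.

For part 2, take independent fair bits $L$ and $z_u$, for $u\in F$. The mDAG $\mathfrak H_W$ realizes
$$X_{r_u}=z_u,\qquad X_h=(z_u)_{u\in F}\quad(h\in R),\qquad X_u=L\oplus z_u .$$
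Take a realization of this distribution in $\mathfrak G_W$. In it, define $z_u=X_{r_u}$, and let $L$ be the common value of the bits $X_u\oplus z_u$.

Each node of $R\cup\{r_u\}$ is parentless and outputs $z_u$. By (F2), $z_u$ is a nonconstant function of the tuple $\pi_u$ of latent variables whose faces contain $R\cup\{r_u\}$. By (b), these faces are subsets of $R\cup\{r_u,u\}$. So the tuples $\pi_u$ are disjoint, and no node of $F$ other than $u$ sees $\pi_u$. Let $\Lambda$ collect the remaining latent variables. Then
$$X_u=f_u(X_{\mathrm{pa}(u)},\pi_u,\Lambda),\qquad \mathrm{pa}(u)\subseteq F,$$
where $f_u$ reads only those components of $\Lambda$ whose faces contain $u$.

*The bit $L$ depends only on $\Lambda$.* Change $\pi_u$ alone, so that $z_u$ flips. Suppose that $X_u$ stays the same. Then no other $X_v$ with $v\in F$ changes, by induction along the arrows. The value of $L$ read at $u$ flips, while the value read at any $v\ne u$ does not, which is impossible. Hence $X_u$ flips and $L$ is unchanged. A change of $\pi_u$ that preserves $z_u$ is a composition of two changes that flip it, so it also preserves $L$.

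*Each $u\in F$ can compute $L$ from its own latent variables.* Fix a value $\pi_u^0$ with $z_u=0$. Given $\Lambda$, choose $\pi_v$ with $z_v=L(\Lambda)$ for each $v\ne u$. Then $X_v=0$ for these $v$, and
$$L(\Lambda)=X_u=f_u(0,\pi_u^0,\Lambda).$$

By (F2), $L$ depends only on latent variables whose faces contain all of $F$. Since $L$ is not constant, $F$ is a face. ∎

Call a set a *hole* if it is arrow-free and is a minimal non-face.

**Proposition 5 (Singleton classes).** Suppose that every arrow-free pair of $\mathfrak G$ lies in a hole. Suppose also that each of the following has a frame in $\mathfrak G$ that is active in $\mathfrak G$: every pair joined by an arrow, every facet with at least two nodes, and every minimal non-face. Then $\mathfrak H\cong\mathfrak G$ implies $\mathfrak H=\mathfrak G$.

*Proof.* If perfect correlation on $S$ is unrealizable, then by Proposition 2 it is also unrealizable on the arrow-free set $\mathrm{src}(S)$. The minimal such sets are therefore exactly the holes. So $\mathfrak G$ and $\mathfrak H$ have the same holes.

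It follows that every arrow-free set of $\mathfrak G$ is arrow-free in $\mathfrak H$. By Proposition 2, such a set is a face of both mDAGs or of neither. The sets $R\cup\{r_u,w\}$ and $R\cup\{r_u,u\}$ in Definition 2 are arrow-free. Thus each of the assumed frames is a frame in both mDAGs, and is active in both.

Now apply Proposition 4 in both directions. The arrows of $\mathfrak G$ are arrows of $\mathfrak H$, which has no arrows on other pairs. The facets of $\mathfrak G$ are faces of $\mathfrak H$, and the minimal non-faces of $\mathfrak G$ are non-faces of $\mathfrak H$. ∎

## 6 Deriving the Order below Unshielded mDAGs

In this section we prove Theorem 1. Condition (A) for pairs says that every adjacency of $\mathfrak H$ is an adjacency of $\mathfrak G$. Given this, a face of $\mathfrak H$ that contains a thin pair equals that pair. Since $F\mapsto F^*$ is monotone, (C) then only needs checking for singletons and facets. This gives the claimed running time.

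### 6.1 Necessity

Assume $\mathfrak G\succeq\mathfrak H$. Condition (A) follows from Proposition 2.

Let $b$ be a junction. As $\mathfrak G$ is unshielded, a thin input of $b$ is not adjacent in $\mathfrak G$ to any other neighbour of $b$. Pairing a thin input with each other input, Proposition 3(1) gives $\mathrm{in}_{\mathfrak H}(b)\subseteq\mathrm{in}_{\mathfrak G}(b)$.

Now let $d\in\mathrm{ch}_{\mathfrak H}(b)$. If $b$ has a thin input $p\ne d$, let $c$ be any other input. Otherwise $d$ is itself a thin input; take $c=d$ and let $p$ be any other input. No arrow of $\mathfrak G$ joins two neighbours of $b$, so Proposition 3(2) applies in both cases. This proves (B).

For (C), we grow a set $S$ from $F$ to $F^*$, keeping $S$ arrow-free in $\mathfrak G$ and keeping $\mathrm{src}_{\mathfrak H}(S)\subseteq F$. By Proposition 2, any such $S$ is a face of $\mathfrak G$. Both properties hold for $S=F$.

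Let $v\to w$ be a thick arrow of $\mathfrak H$ with $v\in S$ and $w\notin S$. An arrow of $\mathfrak G$ between $w$ and some $s\in S$ would have $s\neq v$, and would lie in the triangle $\{s,v,w\}$. So $S\cup\{w\}$ has both properties. This proves (C).

### 6.2 Sufficiency

Assume (A), (B) and (C). We first modify $\mathfrak H$ by moves on thin pairs.

Such a move preserves (A) by Proposition 2, and it does not affect (C). It also preserves (B). Indeed, under a move at $x$, the node $x$ has at most one input before and after, and every other node keeps its inputs and children.

Give each thin pair that is adjacent in $\mathfrak H$ a score:

* $2$ if $\mathfrak H$ has the arrow of $\mathfrak G$ on this pair, and no face;
* $1$ if this fails, but everything that $\mathfrak H$ has on this pair is also in $\mathfrak G$;
* $0$ otherwise.

Among the mDAGs reachable by moves on thin pairs, replace $\mathfrak H$ by one of maximal total score. The following configuration is then excluded, because a move at $b$ would raise the score:
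$$b\to p\text{ in }\mathfrak G,\qquad \mathrm{pa}_{\mathfrak H}(b)=\emptyset,\qquad \mathrm{in}_{\mathfrak H}(b)=\{p\}.\tag{1}$$

Call an arrow $b\to d$ of $\mathfrak H$ *bad* if it is absent from $\mathfrak G$ and, in addition, either it is thin or $b$ has a thin input.

**Claim 1.** There are no bad arrows.

*Proof.* Take a bad arrow $b\to d$ with $b$ as early as possible in a topological order of $\mathfrak H$. By (B), $b$ is not a junction. So if $b$ has a thin input, it has no other input.

*Case 1: $b$ has an input $p\ne d$.* One of $\{p,b\}$ and $\{b,d\}$ is thin. Hence $p$ and $d$ are not adjacent in $\mathfrak G$, nor in $\mathfrak H$. For $S=\{p,b,d\}$, the set $\mathrm{src}_{\mathfrak H}(S)=\mathrm{src}_{\mathfrak H}(\{p,b\})$ is a face of $\mathfrak H$. By (A), $\mathrm{src}_{\mathfrak G}(S)$ is a face of $\mathfrak G$. It contains $d$, so it omits $p$, and therefore $b\to p$ in $\mathfrak G$.

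Thus $p$ is a thin input, and the only input, of $b$. If $p\to b$ in $\mathfrak H$, this is a bad arrow with an earlier tail. Otherwise we have configuration (1). Both are impossible.

*Case 2: $\mathrm{in}_{\mathfrak H}(b)\subseteq\{d\}$.* Then $b$ has no parents in $\mathfrak H$, and badness forces $\{b,d\}$ to be thin. So $d\to b$ in $\mathfrak G$, and the pair has score $0$. A move at $b$ replaces the link by the face $\{b,d\}$ only.

If $d$ has another input, then $d$ is a junction. By (B), $b$ is an input of $d$ in $\mathfrak G$, so $\{b,d\}$ is a face of $\mathfrak G$ and the score has risen to $1$. If $d$ has no other input, a further move at $d$ raises the score to $2$. Both contradict maximality. ∎

**Claim 2.** Every thin face of $\mathfrak H$ is a face of $\mathfrak G$.

*Proof.* Suppose that $\{b,p\}$ is a counterexample, with $b\to p$ in $\mathfrak G$. Then $p$ is an input of $b$ in $\mathfrak H$ but not in $\mathfrak G$. By (B), $b$ is not a junction, so $\mathrm{in}_{\mathfrak H}(b)=\{p\}$. By Claim 1, $p\to b$ is not an arrow of $\mathfrak H$. This is configuration (1). ∎

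Let $\mathfrak K$ be the mDAG whose arrows are the thin arrows of $\mathfrak H$. Its faces are the thin faces of $\mathfrak H$ and the nonempty subsets of the sets $F^*$ in (C). By the two claims and (C), $\mathfrak G$ structurally dominates $\mathfrak K$.

Go through the nodes $b$ in a topological order of $\mathfrak H$, adding to $\mathfrak K$ the arrow $b\to w$ for each $w\in\{b\}^*\setminus\{b\}$. All arrows follow this order, so no cycle appears.

Each addition is an instance of edge-adding. Indeed, $b$ is the tail of a thick arrow, so by Claim 1 it has no thin input. Its current parents are therefore the nodes $a\ne b$ with $b\in\{a\}^*$, and each of these already points to $w$. Every facet containing $b$ has the form $F^*$, and so it contains $w$.

The resulting mDAG is equivalent to $\mathfrak K$ and structurally dominates $\mathfrak H$. This completes the proof of Theorem 1. ∎

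### 6.3 Recovering the three-node order

Suppose that a three-node mDAG is not unshielded. Then its skeleton is complete, and some parentless node $a$ has a child. List $a$ first and the other two nodes in topological order. Proposition 1 shows that the mDAG is saturated. It is thus equivalent to the unshielded mDAG consisting of one facet and no arrows. Every three-node class therefore has an unshielded member, and Theorem 1 decides all comparisons.

For more nodes, dominance is not determined by three-node subgraphs. Let $\mathfrak H$ be the DAG with arrows $p\to b$, $c\to b$ and $b\to d$. Let $\mathfrak G$ have arrows $b\to p$ and $b\to c$, and facets $\{b,p\}$, $\{b,c\}$ and $\{b,d\}$. Theorem 1 gives $\mathfrak G_W\succeq\mathfrak H_W$ for every triple $W$. Yet $\mathfrak G\not\succeq\mathfrak H$, because (B) fails at $b$.

## 7 Deriving the Order for Almost All mDAGs

### 7.1 Generic mDAGs

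Fix $k\ge2$ and put $\eta=2^{-k}/(10k)$. Given $W\subseteq V$, a *requirement* on a node $r\notin W$ is a statement of one of these forms:

* "no arrow joins $r$ and $w$", where $w\in W$;
* "$A\cup\{r\}$ is a face" or "$A\cup\{r\}$ is not a face", where $A\subseteq W$ and $|A|=k-1$.

A set of requirements is *consistent* if it does not contain both statements about the same $A$.

**Definition 3 (Generic mDAG).** An mDAG on $n$ nodes is *$k$-generic* if the following hold.

* **(G1)** Every nonempty set of fewer than $k$ nodes is a face, and no set of more than $k$ nodes is a face.
* **(G2)** For $|W|\le3k$, every consistent set of $t\le5k$ requirements is met by between $(1-\eta)2^{-t}n$ and $(1+\eta)2^{-t}n$ nodes outside $W$.

**Lemma 1.** For $n$ and $k$ as in Theorem 2, all but a fraction $e^{-n^{1/4}}$ of $\mathsf M(n,k)$ is $k$-generic, and
$$|\mathsf M(n,k)|=\big(1+O(e^{-\sqrt n})\big)2^{\binom n2+\binom nk}.$$

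The proof is in Appendix A. From now on, hubs have $k-2$ nodes and are counted with an ordering. Put $\delta=2k\eta=2^{-k}/5$.

**Lemma 2.** Let $\mathfrak G$ be $k$-generic.

1. Every arrow-free pair lies in a hole, which can be chosen of size $k$ if $k\ge3$.
2. Let $2\le|F|\le k+1$. There is $T>0$, depending only on $n$, $k$ and $|F|$, such that $F$ has between $(1-\delta)T$ and $(1+2\delta)T$ frames in $\mathfrak G$. At least $(1-\delta)2^{-|F|}T$ of them are active in $\mathfrak G$.

*Proof.* If $k\ge3$, use (G2) to extend the pair to an arrow-free $k$-set, choosing the last node so that the set is not a face. If $k=2$, either the pair is a hole, or it is a face and (G2) extends it to an arrow-free triple whose pairs are all faces. By (G1), the resulting sets are holes.

For part 2, choose the hub nodes one at a time, and then the nodes $r_u$. This takes fewer than $2k$ steps and involves at most $3k$ nodes, including $F$. Condition (a) imposes fewer than $3k$ requirements at each step. For $r_u$, condition (b) imposes at most $2k$ more: one for each $w\in F\setminus\{u\}$ and one for each earlier $r_v$. Activity imposes one further requirement on each $r_u$.

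Let $t_i$ count the requirements from (a) and (b) at step $i$, and put $T=\prod_i 2^{-t_i}n$. The claim follows from (G2), since $(1-\eta)^{2k}\ge1-\delta$ and $(1+\eta)^{2k}\le1+2\delta$. ∎

### 7.2 Proof of Theorem 2

Facets and minimal non-faces of a $k$-generic mDAG have at most $k+1$ nodes. So part 1 follows from Lemma 2 and Proposition 5. Part 3 then follows from Lemma 1.

For part 2, let $\mathfrak G\succeq\mathfrak H$, both $k$-generic. We must show structural dominance.

*Step 1: every frame in $\mathfrak G$ is a frame in $\mathfrak H$.* Let $S$ be an arrow-free non-face of $\mathfrak G$ of size $k$. By Proposition 2, $\mathrm{src}_{\mathfrak H}(S)$ is not a face of $\mathfrak H$. By (G1) it equals $S$. So $S$ is an arrow-free non-face of $\mathfrak H$, which transfers condition (b).

To transfer (a), we show that every arrow-free pair $\{u,v\}$ of $\mathfrak G$ is arrow-free in $\mathfrak H$. For $k\ge3$, this follows from Lemma 2(1) and the preceding paragraph.

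For $k=2$, we may assume that $u$ and $v$ are adjacent in $\mathfrak H$. By (G2), each node has $(1\pm\eta)n/4$ non-neighbours in either mDAG. The skeleton of $\mathfrak H$ is contained in that of $\mathfrak G$, so each node loses at most $\eta n/2$ neighbours in passing from $\mathfrak G$ to $\mathfrak H$. In $\mathfrak G$, at least $(1-\eta)n/16>\eta n$ nodes $r$ are adjacent to both $u$ and $v$ without arrows. For one of them, $S=\{u,v,r\}$ is pairwise adjacent in $\mathfrak H$.

This $S$ is an arrow-free non-face of $\mathfrak G$, so $\mathrm{src}_{\mathfrak H}(S)$ is not a face of $\mathfrak H$. A single source, or two adjacent sources, would form a face. Hence $\mathrm{src}_{\mathfrak H}(S)=S$, and $S$ is arrow-free in $\mathfrak H$.

*Step 2: some frame in $\mathfrak G$ is active in $\mathfrak H$.* Let $2\le|F|\le k$. By Step 1 and Lemma 2, at most $3\delta T$ frames for $F$ in $\mathfrak H$ fail to be frames in $\mathfrak G$. The number of frames in $\mathfrak H$ that are active in $\mathfrak H$ is at least
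$$(1-\delta)2^{-k}T=5(1-\delta)\delta T>3\delta T .$$

Proposition 4 therefore applies to every such $F$. It shows that $\mathfrak G$ has all arrows and faces of $\mathfrak H$. ∎

For fixed $k$, Appendix A shows that the exceptional fraction is $e^{-\Omega(n)}$. This is optimal up to the constant in the exponent. In a fraction $2^{-(n-1)}$ of $\mathsf M(n,k)$, node $n$ is a child of all other nodes. Its conditional distribution is then arbitrary, so the faces containing it do not affect the class.

### 7.3 Proof of Theorem 3

We use a theorem of Korshunov and Sapozhenko, in the form of [17, Theorem 1.7]. It states that all but a vanishing fraction of the antichains of subsets of an $n$-set consist of sets with sizes between $\lfloor n/2\rfloor-1$ and $\lceil n/2\rceil+1$.

Taking minimal non-faces is a bijection from the possible families of faces to the antichains whose sets all have size at least two. So in a uniformly random member of $\mathsf M(n,n)$, with probability tending to $1$, every nonempty set of at most $n/2-2$ nodes is a face. Theorem 3 now follows from Proposition 1 and the next lemma.

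**Lemma 3.** Include each arrow $i\to j$ with $i<j$ independently with probability $1/2$. With probability tending to $1$, the nodes can be listed so that every set $F_i$ of Proposition 1 has at most $n/2-2$ nodes.

The lemma is borderline, because even the first node has about $n/2$ non-children. Appendix B shows that fluctuations of order $\sqrt n$ suffice to start the elimination, which then sustains itself.

## 8 Conclusion

We have determined the observational order below every unshielded mDAG, for any number of nodes. We have also determined it on almost all mDAGs with small confounders. For those structures, the observational model fixes the whole mDAG, whereas equality constraints almost never do.

Two questions remain open. Theorem 1 does not cover dominating mDAGs with an arrow inside a triangle, and so it does not complete the four-node classification. We also do not know how large $k$ can be before a typical member of $\mathsf M(n,k)$ stops being alone in its class. Our results place this transition between $\frac1{10}\log_2n$ and about $n/2$.

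## Appendix A. Proof of Lemma 1

Exactly $2^{\binom nk}$ families of faces satisfy (G1). Consider instead a family with faces of size at most $k$ that has $s\ge1$ non-faces of size below $k$. These can be chosen in at most $n^{ks}$ ways, and at least $s/k$ of them share a size $j$. By double counting, the number of $k$-sets containing one of them is at least
$$\frac sk\cdot\frac{\binom nk}{\binom nj}\ \ge\ \frac{s(n-k+1)}{k^2}.$$
None of these $k$-sets is a face. For large $n$, the number of families violating (G1) is therefore at most
$$2^{\binom nk}\sum_{s\ge1}\Big(n^k2^{-(n-k+1)/k^2}\Big)^s\ \le\ 2^{\binom nk}e^{-\sqrt n}.$$
This gives the formula for $|\mathsf M(n,k)|$.

Given (G1), the possible arrows and the $k$-sets are present independently with probability $1/2$. Fix $W$ and $t$ consistent requirements. Different nodes $r\notin W$ involve different arrows and $k$-sets. So the number of nodes meeting the requirements is binomial, with mean
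$$\mu=(n-|W|)2^{-t}\ge(1-\eta/2)2^{-t}n.$$
By the Chernoff bound, it differs from $\mu$ by more than $\eta\mu/2$ with probability at most $2e^{-\eta^2\mu/12}$. Here
$$\eta^2\mu\ \ge\ \frac{2^{-7k}n}{200k^2}\ \ge\ \frac{n^{3/10}}{200k^2}.$$
There are $n^{O(k^2)}=e^{O(\log^3n)}$ choices of $W$ and of the requirements. A union bound completes the proof. ∎

## Appendix B. Proof of Lemma 3

"With high probability" means with probability tending to $1$. For $i\notin U$, let $m(i,U)$ count the nodes outside $U$ that are not children of $i$, including $i$ itself.

Call $U$ *removable* if it can be built from the empty set by adding one node $i$ at a time to the current set $U'$, always with $m(i,U')\le n/2-2$. Since $m(i,U)$ decreases as $U$ grows, any collection of nodes with $m(i,U)\le n/2-2$ can be added to a removable $U$. We must show that the whole node set is removable.

**Starting the elimination.** Let $M=\lfloor n^{2/3}\rfloor$. For $i\le M$, let $Y_i$ count the non-children of $i$ among the nodes $j>M$. These are independent $\mathrm{Bin}(n-M,\frac12)$ variables. Put
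$$s_i=i+2Y_i-(n-M),\qquad U(x)=\{i\le M: s_i\le x\sqrt n\}.$$
Let $Z$ be standard normal with distribution function $\Phi$, and put
$$\psi(x)=\int_0^\infty\Phi(x-t)\,dt=\mathbb E\max(x-Z,0).$$
The function $\psi$ is continuous, and $\psi(x)>x$ for every $x$.

Fix $x$. Applying the central limit theorem to the nodes $i\le C\sqrt n$, for arbitrarily large fixed $C$, gives $\liminf\mathbb E|U(x)|/\sqrt n\ge\psi(x)$. The variance of $|U(x)|$ is at most $M=o(n)$. So with high probability,
$$|U(x)|\ge(\psi(x)-o(1))\sqrt n.\tag{2}$$

Let $U$ be empty or equal to $U(x)$. Condition on all the $Y_i$, which fixes $U$ and leaves the arrows inside $\{1,\dots,M\}$ independent. For $i\le M$ outside $U$, the conditional mean of $m(i,U)$ is at most
$$Y_i+\frac{M-|U|+i}{2}=\frac{n+s_i-|U|}2 .$$
By Hoeffding's inequality, $m(i,U)$ exceeds its conditional mean by $n^{2/5}$ with probability at most $e^{-2n^{2/15}}$. Hence with high probability, for all these $i$,
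$$m(i,U)\le\frac{n+s_i-|U|}{2}+n^{2/5}.\tag{3}$$

Set $x_0=-1$ and $x_{j+1}=(x_j+\psi(x_j))/2$. This sequence increases to infinity, because $\psi$ has no fixed point. By (3) with $U=\emptyset$, the set $U(x_0)$ is removable with high probability. By (2) and (3), every $i\in U(x_{j+1})\setminus U(x_j)$ satisfies
$$m(i,U(x_j))\le\frac n2-\frac{\psi(x_j)-x_{j+1}-o(1)}2\sqrt n\ \le\ \frac n2-2 .$$
By induction, $U(x_j)$ is removable with high probability for each fixed $j$.

Choose $j$ with $x_j\ge23$, and let $n_0=\lceil20\sqrt n\rceil$. The nodes $i\le n_0$ belong to $U(x_j)$ independently, each with probability at least $\Phi(3)-o(1)>0.99$. So with high probability, some removable set contains at least $90\%$ of $\{1,\dots,n_0\}$.

**Continuing the elimination.** While $n_\ell<0.6n$, put $n_{\ell+1}=\lfloor3n_\ell/2\rfloor$. Call a node $i$ in the block $(n_\ell,n_{\ell+1}]$ *good* if it has at most $(n-i)/2+n_\ell/10$ non-children among the nodes after it.

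These events are independent, and each fails with probability at most $e^{-2(n_\ell/10)^2/n}\le e^{-8}$. There are $O(\log n)$ blocks, each of size $\Omega(\sqrt n)$. By Hoeffding's inequality, with high probability at least $90\%$ of every block is good.

Suppose that a removable set $U$ contains at least $90\%$ of $\{1,\dots,n_\ell\}$. For a good node $i\notin U$ of the next block,
$$m(i,U)\le(i-0.9n_\ell)+\frac{n-i}2+0.1n_\ell\le\frac n2-0.05n_\ell\le\frac n2-2 .$$
Adding these nodes gives a removable set that contains at least $90\%$ of $\{1,\dots,n_{\ell+1}\}$.

By induction, some removable set has at least $0.54n$ nodes. At most $0.46n\le n/2-2$ nodes remain, and they can be added in any order. ∎

## References

[1] M. M. Ansanelli, E. Wolfe and R. W. Spekkens, The observational partial order of causal structures with latent variables, arXiv:2502.07891.

[2] R. J. Evans, Graphs for margins of Bayesian networks, *Scand. J. Stat.* 43 (2016).

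[3] T. Verma and J. Pearl, Equivalence and synthesis of causal models, *Proc. UAI* (1990).

[4] D. M. Chickering, Optimal structure identification with greedy search, *J. Mach. Learn. Res.* 3 (2002).

[5] D. Schmid and A. Sly, On the number and size of Markov equivalence classes of random directed acyclic graphs, arXiv:2209.04395.

[6] E. Jahn, F. Eberhardt and L. J. Schulman, Lower bounds on the size of Markov equivalence classes, arXiv:2506.20933.

[7] M. M. Ansanelli, E. Wolfe and R. W. Spekkens, Everything that can be learned about a causal structure with latent variables by observational and interventional probing schemes, arXiv:2407.01686.

[8] B. Steudel and N. Ay, Information-theoretic inference of common ancestors, *Entropy* 17 (2015).

[9] S. Khanna, M. M. Ansanelli, M. F. Pusey and E. Wolfe, Classifying causal structures: ascertaining when classical correlations are constrained by inequalities, arXiv:2308.02380.

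[10] T. Fritz, Beyond Bell's theorem: correlation scenarios, *New J. Phys.* 14 (2012).

[11] R. J. Evans, Dependency in DAG models with hidden variables, arXiv:2106.07523.

[12] D. Rosset, N. Gisin and E. Wolfe, Universal bound on the cardinality of local hidden variables in networks, *Quantum Inf. Comput.* 18 (2018).

[13] T. Richardson and P. Spirtes, Ancestral graph Markov models, *Ann. Statist.* 30 (2002).

[14] I. Shpitser, R. J. Evans and T. S. Richardson, Acyclic linear SEMs obey the nested Markov property, *Proc. UAI* (2018).

[15] R. J. Evans, Latent-free equivalent mDAGs, arXiv:2209.06534.

[16] J. Henson, R. Lal and M. F. Pusey, Theory-independent limits on correlations from generalized Bayesian networks, *New J. Phys.* 16 (2014).

[17] M. Jenssen, A. Malekshahian and J. Park, On Dedekind's problem, a sparse version of Sperner's theorem, and antichains of a given size in the Boolean lattice, arXiv:2411.03400.
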